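# Distributed 2-Approximate Vertex Cover and Maximal Matching Require Ω((log n / log log n)^{2/3}) Rounds

Claude

*Autonomous unpublished manuscript*

#### Abstract

We study the number of communication rounds needed to find a vertex cover of at most twice the minimum size in an $n$-node network. We prove that $\Omega((\log n/\log\log n)^{2/3})$ rounds are necessary, even for randomized algorithms with unbounded messages and constant success probability. The bound holds on unweighted bipartite graphs whose bipartition is not given to the nodes, and it implies the same bound for maximal matching. For randomized algorithms, the best earlier lower bounds were $\Omega(\sqrt{\log n/\log\log n})$ for the first problem and $\Omega(\sqrt{\log n})$ for the second.

The hard networks are not locally tree-like. They are sparse blow-ups of a bipartite graph of token configurations. The two sides of this graph differ in size, although almost every node has a neighbor with the same view as its own.

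Categories and Subject Descriptors: F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Distributed algorithms, lower bounds, maximal matching, vertex cover

## 1. INTRODUCTION

Let $G=(V,E)$ be an undirected graph with $n$ nodes and maximum degree $\Delta$. A set of nodes that meets every edge is a *vertex cover*. It is *$\alpha$-approximate* if its size (or weight) is at most $\alpha$ times the minimum, which we denote by $opt$. The endpoints of any maximal matching form a 2-approximate cover of an unweighted graph. We ask how many rounds the nodes of $G$ need to compute such a cover, or such a matching, when they communicate along the edges of $G$.

Logarithmically many rounds suffice. Israeli and Itai [1986] gave a randomized maximal matching algorithm that takes $O(\log n)$ rounds. Grandoni, Könemann, and Panconesi [2008] simulated it on a blow-up of the network and obtained a 2-approximate weighted cover in $O(\log n+\log\hat W)$ expected rounds, for integer weights of average $\hat W$. Koufogiannakis and Young [2011] removed the dependence on the weights. Ben-Basat et al. [2019] achieved $O(\log n)$ rounds deterministically for polynomially bounded weights.

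Better bounds are known for small degrees and for larger ratios. A maximal matching can be found in $O(\log\Delta)+\mathrm{poly}(\log\log n)$ randomized rounds [Barenboim et al. 2016]. For constant $\epsilon>0$, a $(2+\epsilon)$-approximate cover can be found in $O(\log\Delta/\log\log\Delta)$ rounds [Bar-Yehuda et al. 2017], and in $O(\log n/(\log\log n)^2)$ randomized rounds [Davies-Peck 2026].

On the negative side, Kuhn, Moscibroda, and Wattenhofer [2016] showed, in work dating from 2004, that any constant approximation of vertex cover requires $\Omega(\sqrt{\log n/\log\log n})$ rounds. To our knowledge, this is still the best bound in terms of $n$ for ratio 2. For maximal matching, Khoury and Schild [2025] raised it to $\Omega(\sqrt{\log n})$; see also Balliu et al. [2025a]. The *deterministic* complexity of maximal matching is $\log n$ up to $\mathrm{poly}(\log\log n)$ factors [Balliu et al. 2021; Brandt et al. 2027]. That lower bound, however, applies neither to randomized algorithms nor to vertex cover.

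The two square-root bounds are proved on graphs that look like trees within the distance $T$ explored by the algorithm. This explains their form. A $\Delta$-regular graph of this kind has $\Delta^{\Omega(T)}$ nodes, and the algorithms above limit $T$ to about $\log\Delta$. For maximal independent set, Khoury and Schild [2026] recently used graphs with short cycles to prove a bound of $\Omega(\log n/\log\log n)$. The standard reduction goes from matching to independent set, so it does not transfer their bound to the problems considered here.

We improve the exponent from $1/2$ to $2/3$ for both problems, up to a $\log\log n$ factor. Throughout the paper,

$$\Lambda=\frac{\ln n}{\ln\ln n},$$

and $\ln(1/\epsilon)=\infty$ for $\epsilon=0$.

**Theorem 1.1.** *There is a constant $n_0$ such that, for all $n\ge n_0$ and $\epsilon\in[0,1/2]$, some connected, unweighted, bipartite $n$-node graph has the following property. Assign the identifiers $1,\dots,n$ to its nodes uniformly at random, and run any randomized distributed algorithm for at most*

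$$\frac1{25}\min\left\{\Lambda^{2/3},\ \sqrt{\Lambda\ln(1/\epsilon)}\right\}$$

*rounds. Then the output is a $(2+\epsilon)$-approximate vertex cover with probability at most $8\exp(-\Lambda^{1/3}/4)$. Moreover, if the output is always a vertex cover, its expected size exceeds $(2+\epsilon)\,opt$.*

**Corollary 1.2.** *Computing a 2-approximate vertex cover, a maximal matching, or a maximal fractional matching with constant success probability requires $\Omega((\log n/\log\log n)^{2/3})$ rounds. The same bound holds for the expected number of rounds of an algorithm that is always correct.*

In particular, the $O(\sqrt{\log n})$ dependence on $n$ that Barenboim et al. [2016] set as a goal for maximal matching cannot be achieved. The nodes may know $n$ and share random bits, but they are not told their side of the bipartition. The results also hold for quantum algorithms, and more generally in the non-signaling model [Gavoille et al. 2009], to which the bound of Kuhn et al. was extended by Balliu et al. [2025b].

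For constant $\epsilon$, Theorem 1.1 only recovers the bound of Kuhn et al. It is stronger whenever $\epsilon=o(1)$. A gap remains between our bound and the $O(\log n)$ upper bounds.

The proof rests on a conflict between two properties of a bipartite graph $H$. Call two adjacent nodes *twins* if they have isomorphic views. A deterministic algorithm without identifiers treats twins alike, so it must put both in the cover. Suppose that one side of $H$ holds only a fraction $(1-\eta)/2$ of the nodes. Then a 2-approximate cover must omit a fraction $\eta$ of the nodes, which is impossible if fewer nodes than that lack a twin. We construct such a graph, for views of radius $T$, with only $\exp(O(T^{3/2}\log T))$ nodes and with $\eta=\exp(-O(\sqrt T))$. Its nodes are arrangements of colored tokens in a row of boxes.

To handle identifiers and randomness, we replace each node of $H$ by many micro-nodes, as Grandoni et al. [2008] do in their algorithm. We join the micro-nodes of adjacent nodes by a sparse expander in place of a complete bipartite graph. Sparseness forces an algorithm to select almost the same fraction of micro-nodes from two twins. Expansion forces one of the two fractions to be close to 1. This step multiplies the size by $\exp(O(T^{3/2}))$.

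Several of these ideas have precedents. Indistinguishable neighbors in an unbalanced bipartite graph are the basis of the proof of Kuhn et al. [2016]. Twins play the role that loops play in the lower bound of Göös et al. [2017] for maximal fractional matching. Khoury and Schild [2025] use the absence of large independent sets to force most nodes to be matched. Substituting expanders for complete bipartite graphs is a familiar device in hardness of approximation [Trevisan 2001]. The main new ingredient is the token graph.

Section 2 fixes the model. Section 3 describes the sparse blow-up, and Section 4 uses it to turn graphs with many twins into lower bounds. Section 5 constructs the token graph and completes the proofs.

## 2. PRELIMINARIES

A *fractional matching* assigns a value $y_e\ge0$ to every edge so that $\sum_{e\ni v}y_e\le1$ at every node $v$. A node is *saturated* if equality holds. The fractional matching is *maximal* if the set $C$ of saturated nodes is a vertex cover. In that case weak duality gives

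$$|C|\le 2\sum_{e\in E}y_e\le 2\,opt. \tag{1}$$

Maximal matchings are the integral special case.

We write $B(v,r)$ for the set of nodes at distance at most $r$ from $v$, and $G[U]$ for the subgraph induced by $U$.

We work in the synchronous LOCAL model, with no limit on message size or local computation. The nodes know $n$, have distinct identifiers from $\{1,\dots,n\}$, and may use private and shared random bits. The ports of a node are ordered by the identifiers of its neighbors. In a vertex cover algorithm, each node outputs whether it belongs to the cover. In a matching algorithm, it outputs the values of its incident edges.

We use only one property of an algorithm that runs for fewer than $r$ rounds:

> **(L)** The joint distribution of the outputs of a set $S$ of nodes is determined by $n$, the identifiers of $S$, and the graph $G[\bigcup_{v\in S}B(v,r)]$ labeled with its identifiers.

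This is the non-signaling property. Quantum algorithms satisfy it too, even when they share entanglement that is independent of the input [Gavoille et al. 2009].

From now on the identifiers are assigned by a uniformly random bijection, and all probabilities include this choice. An upper bound on the success probability then also holds for some fixed assignment.

**Lemma 2.1.** *Suppose that an isomorphism from $G[B(a,r)\cup B(b,r)]$ to $G[B(a',r)\cup B(b',r)]$ maps $a$ to $a'$ and $b$ to $b'$. Then, for any algorithm with fewer than $r$ rounds, the outputs of $(a,b)$ and of $(a',b')$ have the same joint distribution.*

*Proof.* Extend the isomorphism to a permutation $\psi$ of $V$. For any assignment $\mathrm{id}$ of identifiers, the labeled neighborhood of $(a,b)$ under $\mathrm{id}\circ\psi$ equals that of $(a',b')$ under $\mathrm{id}$. If $\mathrm{id}$ is uniform, so is $\mathrm{id}\circ\psi$. The claim follows from (L). ∎

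Two adjacent nodes $u,u'$ of a graph $H$ are *$r$-twins* if some isomorphism from $H[B(u,r)]$ to $H[B(u',r)]$ maps $u$ to $u'$.

We also need the inequality of Hoeffding [1963]: a sum of $k$ independent uniform bits differs from $k/2$ by at least $a$ with probability at most $2e^{-2a^2/k}$.

## 3. A SPARSE BLOW-UP

We begin with the graph that determines how micro-nodes are joined. Its existence follows from a standard probabilistic argument.

**Lemma 3.1.** *For every $0<\lambda\le1/5$ and every integer $N\ge1$, there is a connected graph $X$ on $\{1,\dots,N\}$, possibly with loops, such that:*

*(a) for any two sets $I,J$ of at least $\lambda N$ nodes each, not necessarily disjoint, there is an edge $ij$ with $i\in I$ and $j\in J$;*

*(b) for every integer $t\ge 0$, every ball of radius $t$ has at most $\lambda^{-3t}$ nodes.*

*Proof.* Let $d=\lceil 2/\lambda^2\rceil$. Start from the path $1,2,\dots,N$. Draw $d$ independent uniform permutations, and for each such permutation $\pi$ add all edges $i\,\pi(i)$.

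For fixed $I$ and $J$ as in (a), one permutation satisfies $\pi(I)\cap J=\emptyset$ with probability at most

$$(1-|J|/N)^{|I|}\le e^{-\lambda^2N}.$$

All $d$ permutations do so with probability at most $e^{-2N}$. There are at most $4^N<e^{2N}$ pairs $(I,J)$, so (a) holds with positive probability.

Every node has at most $2d+2$ neighbors. Hence a ball of radius $t$ has at most $(2d+3)^t$ nodes. Since $2d+3\le 4/\lambda^2+5\le\lambda^{-3}$, we obtain (b). ∎

Let $H$ be a bipartite graph with sides $V_0,V_1$, with $h\ge2$ nodes, none of them isolated. Given $n\ge h+2$ and $\lambda$, put

$$N=\left\lfloor\frac{n-2}{h}\right\rfloor,\qquad \ell=n-hN,$$

so that $2\le\ell\le h+1$. Take $X$ from Lemma 3.1. The auxiliary graph $\widetilde H=\widetilde H(n,\lambda)$ has two parts.

1. For each node $v$ of $H$ there are $N$ *micro-nodes* $v(1),\dots,v(N)$. We join $v(i)$ to $u(j)$ exactly when $vu$ is an edge of $H$ and $ij$ is an edge of $X$.
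2. There is a path $p_0,p_1,\dots,p_{\ell-1}$. We join $p_0$ to every $v(1)$ with $v\in V_0$, and $p_1$ to every $v(1)$ with $v\in V_1$.

The path serves only to connect the graph and to bring its size to exactly $n$.

**Lemma 3.2.** *The graph $\widetilde H$ is connected and bipartite, has $n$ nodes, and satisfies $opt\le|V_1|N+h$.*

*Proof.* The micro-nodes of $V_1$ and the path nodes of even index form one side of a bipartition. This side is a vertex cover, and it has $|V_1|N+\lceil\ell/2\rceil\le|V_1|N+h$ nodes.

Given a micro-node $v(i)$, choose a walk from $i$ to $1$ in $X$. Since $H$ has no isolated nodes, it has a walk of the same length starting at $v$. Together the two walks lead from $v(i)$ to some $u(1)$, which is adjacent to the path. ∎

## 4. LOWER BOUNDS VIA TWINS

In this section we show that $\widetilde H$ is a hard network whenever $H$ is unbalanced and most of its nodes have twins. Fix an integer $r\ge1$, and assume that

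$$0<\lambda\le 1/5,\qquad n\ge 2h\,\lambda^{-6r-6}. \tag{2}$$

Then $N\ge n/h-2\ge\lambda^{-6r-6}$.

Call an ordered pair $(i,j)$ of nodes of $X$ *far* if the three distances between $i$, $j$, and $1$ in $X$ all exceed $2r+1$. By Lemma 3.1(b), the fraction of pairs that are not far is at most

$$\frac{3\lambda^{-3(2r+1)}}{N}\le3\lambda^3\le\lambda^2. \tag{3}$$

**Lemma 4.1.** *Let $u,u'$ be $r$-twins in $H$, and let $(i,j)$ be far. Then the four graphs*

$$\widetilde H\big[B(a(i),r)\cup B(b(j),r)\big],\qquad a,b\in\{u,u'\},$$

*are isomorphic, by isomorphisms that respect the ordered pairs of centers $(a(i),b(j))$.*

*Proof.* A walk of length at most $r$ from $a(i)$ cannot reach a micro-node of index $1$, so it visits only micro-nodes. Therefore $v(k)\in B(a(i),r)$ if and only if, for some $t\le r$, there are walks of length exactly $t$ from $a$ to $v$ in $H$ and from $i$ to $k$ in $X$.

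Let $\varphi$ be an isomorphism from $H[B(u,r)]$ to $H[B(u',r)]$ with $\varphi(u)=u'$. It maps the walks of length $t\le r$ from $u$ bijectively to those from $u'$. Hence

$$v(k)\mapsto(\varphi(v))(k)$$

is a bijection from $B(u(i),r)$ to $B(u'(i),r)$. It maps center to center, and it preserves adjacency and non-adjacency. The same holds with $j$ in place of $i$.

The indices that occur in $B(a(i),r)$ are within distance $r$ of $i$, and those in $B(b(j),r)$ are within distance $r$ of $j$. The distance between $i$ and $j$ exceeds $2r+1$, so these two balls are disjoint and no edge joins them. We can therefore map the two balls independently. ∎

Now run an algorithm with fewer than $r$ rounds on $\widetilde H$. Let $C$ be the set of nodes it selects, which need not be a cover. For a node $v$ of $H$, let

$$\rho_v=\frac{|\{i: v(i)\notin C\}|}{N}$$

be the fraction of its micro-nodes that are left out.

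**Lemma 4.2.** *If $u,u'$ are $r$-twins, then $E\,|\rho_u-\rho_{u'}|\le\lambda$.*

*Proof.* Let $Z_i=\mathbf 1[u(i)\notin C]-\mathbf 1[u'(i)\notin C]$. For a far pair $(i,j)$, Lemmas 2.1 and 4.1 show that

$$\Pr\big(a(i)\notin C\text{ and }b(j)\notin C\big)$$

is the same for all $a,b\in\{u,u'\}$. In the expansion of $E[Z_iZ_j]$, two of these four probabilities have a plus sign and two have a minus sign. Thus $E[Z_iZ_j]=0$.

For all other pairs we use $|Z_iZ_j|\le1$. By (3),

$$E\big[(\rho_u-\rho_{u'})^2\big]=\frac1{N^2}\sum_{i,j}E[Z_iZ_j]\le\lambda^2.$$

The Cauchy–Schwarz inequality gives the claim. ∎

This proof does not assume that distant outputs are independent. That is why it allows shared randomness and entanglement.

**Lemma 4.3.** *Assume (2). Suppose that $|V_1|\le(1-\eta)h/2$ for some $0<\eta\le1$, and that all but at most $\lambda h$ nodes of $H$ have an $r$-twin. Then every algorithm with fewer than $r$ rounds satisfies the following on $\widetilde H$.*

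*(a) Its output is a $(2+\eta)$-approximate vertex cover with probability at most $8\lambda/\eta$.*

*(b) If its output is always a vertex cover and $8\lambda<\eta$, then $E|C|>(2+\eta)\,opt$.*

*Proof.* Let $U$ be the set of nodes of $H$ that have an $r$-twin, and choose a twin $u'$ for each $u\in U$. Define

$$Y=3\lambda+\frac1h\sum_{u\in U}|\rho_u-\rho_{u'}|.$$

Then $Y\ge0$, and $E[Y]\le4\lambda$ by Lemma 4.2.

Suppose that $C$ is a vertex cover, and let $u\in U$. If both $\rho_u$ and $\rho_{u'}$ were at least $\lambda$, Lemma 3.1(a) would give an edge $u(i)u'(j)$ with neither endpoint in $C$. So one of them is less than $\lambda$, and

$$\rho_u\le\lambda+|\rho_u-\rho_{u'}|.$$

For the at most $\lambda h$ nodes outside $U$ we use $\rho_v\le1$. Summing gives $\frac1h\sum_v\rho_v\le Y-\lambda$. Thus, whenever $C$ is a vertex cover,

$$\frac{|C|}{hN}\ge1-\frac1h\sum_v\rho_v\ge1+\lambda-Y. \tag{4}$$

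On the other hand, by Lemma 3.2 and $3/N\le\lambda$,

$$\frac{(2+\eta)\,opt}{hN}\le\frac{(2+\eta)(1-\eta)}2+\frac3N\le1+\lambda-\frac\eta2. \tag{5}$$

By (4) and (5), a $(2+\eta)$-approximate cover forces $Y\ge\eta/2$. Markov's inequality bounds the probability of this event by $8\lambda/\eta$, which proves (a).

In case (b), inequality (4) always holds. Taking expectations, using $E[Y]\le4\lambda<\eta/2$, and comparing with (5) proves the claim. ∎

## 5. A SMALL UNBALANCED GRAPH WITH MANY TWINS

In this section we construct the graph to which we apply Lemma 4.3. It depends on two integers $L\ge3$ and $\theta\ge2$.

There are $L$ boxes, numbered $1,\dots,L$, and $m=4\theta L$ distinguishable tokens. A *configuration* places exactly $4\theta$ tokens in each box and colors every token red or white. Let $s(v)$ be the number of red tokens in configuration $v$.

The nodes of the *token graph* $H=H(L,\theta)$ are all the configurations. Two configurations $v,w$ are adjacent if and only if:

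1. for every token, its box numbers in $v$ and $w$ differ by at most one;
2. every token that has different colors in $v$ and $w$ lies in box 1 in both;
3. $|s(v)-s(w)|=\theta$.

These conditions are symmetric, and the third excludes loops. No node is isolated: box 1 contains at least $\theta$ tokens of some one color, and we may repaint exactly $\theta$ of them. The number of nodes satisfies

$$h\le(2L)^{4\theta L}. \tag{6}$$

We first show that $H$ is bipartite and that its sides differ noticeably in size.

**Lemma 5.1.** *The token graph has a bipartition $V_0,V_1$ with $|V_1|\le(1-e^{-10L/\theta})\,h/2$.*

*Proof.* For $0\le a<2\theta$, let *class $a$* consist of the configurations with $s(v)\equiv a\pmod{2\theta}$. Let $q_a$ be the fraction of configurations in class $a$. By condition 3, every edge joins class $a$ to class $a+\theta$ for some $a<\theta$. For each $a<\theta$, put the larger of these two classes in $V_0$ and the other in $V_1$, breaking ties arbitrarily. This is a bipartition.

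Let $\omega=e^{\mathrm i\pi/\theta}$, so that $\omega^\theta=-1$. In a uniformly random configuration $v$, the colors of the $m$ tokens are independent and uniform. Therefore

$$
\begin{aligned}
\frac{|V_0|-|V_1|}{h}
&=\sum_{a=0}^{\theta-1}|q_a-q_{a+\theta}|
\ \ge\ \left|\sum_{a=0}^{\theta-1}(q_a-q_{a+\theta})\,\omega^a\right|\\
&=\left|E\big[\omega^{s(v)}\big]\right|
=\left|\frac{1+\omega}{2}\right|^m
=\left(\cos\frac{\pi}{2\theta}\right)^m.
\end{aligned}
$$

For $0\le x\le1$ we have $\cos x\ge1-x^2/2\ge e^{-x^2}$. Hence the last expression is at least

$$e^{-m\pi^2/(4\theta^2)}=e^{-\pi^2L/\theta}\ge e^{-10L/\theta}.$$

The claim follows from $|V_0|+|V_1|=h$. ∎

The side of a configuration depends on the colors of all its tokens. Adjacency, however, depends only on the color *changes*, and these occur in box 1. A token in the last box needs $L-1$ steps to get there, so its color has no effect on the nearby structure of the graph. The next lemma makes this precise.

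**Lemma 5.2.** *Suppose that, for each $b<L$, configurations $u$ and $u'$ have the same number of red tokens in box $b$. Then some isomorphism from $H[B(u,L-2)]$ to $H[B(u',L-2)]$ maps $u$ to $u'$.*

*Proof.* Choose a permutation $\sigma$ of the tokens that, for every $b$, maps the tokens in box $b$ of $u$ onto those in box $b$ of $u'$. By the hypothesis, we can choose it to preserve colors for $b<L$. Let $F$ be the set of tokens $t$ whose color in $u$ differs from the color of $\sigma(t)$ in $u'$. Then $F$ lies in box $L$ of $u$, and $\sigma(F)$ lies in box $L$ of $u'$.

For any configuration $v$, define $\Phi(v)$ as follows. Token $\sigma(t)$ is placed in the box that holds $t$ in $v$. It receives the color of $t$ in $v$ if $t\notin F$, and the opposite color if $t\in F$. The map $\Phi$ is a bijection on configurations, and $\Phi(u)=u'$.

Let $A$ be the set of configurations with no token of $F$ in box 1. Then $A'=\Phi(A)$ is the set of configurations with no token of $\sigma(F)$ in box 1. We claim that $\Phi$ is an isomorphism from $H[A]$ to $H[A']$.

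Take $v,w\in A$. The boxes of $t$ in $v,w$ are the boxes of $\sigma(t)$ in $\Phi(v),\Phi(w)$. Also, $t$ changes color between $v$ and $w$ if and only if $\sigma(t)$ changes color between $\Phi(v)$ and $\Phi(w)$. So conditions 1 and 2 hold for $v,w$ exactly when they hold for $\Phi(v),\Phi(w)$.

Suppose that they hold. Every token $t$ that changes color is then in box 1, and hence is not in $F$. So $t$ and $\sigma(t)$ change color in the same direction, and

$$s(\Phi(w))-s(\Phi(v))=s(w)-s(v).$$

Thus condition 3 also holds for both pairs or for neither. This proves the claim.

By condition 1, a token in box $L$ cannot reach box 1 in $L-2$ steps. Hence all walks of length at most $L-2$ from $u$ stay in $A$, and all such walks from $u'$ stay in $A'$. It follows that $\Phi$ maps $B(u,L-2)$ onto $B(u',L-2)$. ∎

It remains to find a neighbor that has the same red counts in all boxes but the last. A single edge suffices, because all boxes can pass tokens along at the same time. See Figure 1.

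$$
\text{repaint }\theta\text{ white tokens red}\quad
\boxed{\,1\,}\ \underset{\theta\text{ white}}{\overset{\theta\text{ red}}{\rightleftarrows}}\
\boxed{\,2\,}\ \underset{\theta\text{ white}}{\overset{\theta\text{ red}}{\rightleftarrows}}\
\cdots\ \underset{\theta\text{ white}}{\overset{\theta\text{ red}}{\rightleftarrows}}\
\boxed{\,L\,}
$$

*Fig. 1. The edge from a configuration to its twin. No token moves by more than one box, yet only the last box changes its number of red tokens.*

**Lemma 5.3.** *All but a fraction at most $2Le^{-\theta/2}$ of the nodes of $H$ have an $(L-2)$-twin.*

*Proof.* Call a configuration *mixed* if every box has at least $\theta$ tokens of each color. In a uniformly random configuration, the number of red tokens in a given box is a sum of $4\theta$ independent uniform bits. By Hoeffding's inequality, it differs from $2\theta$ by at least $\theta$ with probability at most $2e^{-\theta/2}$. So the fraction of configurations that are not mixed is at most $2Le^{-\theta/2}$.

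Let $u$ be mixed. In each box $b$, choose a set $R_b$ of $\theta$ red tokens and a set $W_b$ of $\theta$ white tokens. Obtain $u'$ by making the following changes simultaneously:

- move $R_b$ to box $b+1$, for each $b<L$;
- move $W_b$ to box $b-1$, for each $b>1$;
- repaint $W_1$ red, leaving it in box 1.

Box 1 exchanges $R_1$ for $W_2$, and repainting $W_1$ restores its red count. A box $b$ with $1<b<L$ exchanges $R_b\cup W_b$ for $R_{b-1}\cup W_{b+1}$, so its red count is unchanged. Box $L$ exchanges $W_L$ for $R_{L-1}$ and gains $\theta$ red tokens.

Every box still holds $4\theta$ tokens, so $u'$ is a configuration. Conditions 1 and 2 hold by construction, and $s(u')=s(u)+\theta$. Thus $u$ and $u'$ are adjacent, and by Lemma 5.2 they are $(L-2)$-twins. ∎

The choice of $\theta$ balances two costs. The token graph contributes about $\theta L\log L$ to $\log n$. The blow-up must resolve an imbalance of $e^{-10L/\theta}$, for which it contributes about $L^2/\theta$. With $\theta$ of order $\sqrt L$, both terms are $O(L^{3/2}\log L)$.

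*Proof of Theorem 1.1.* Set

$$K=\frac{\Lambda^{1/3}}4,\qquad k=\min\{K,\ln(1/\epsilon)\},\qquad \eta=e^{-k},\qquad\lambda=e^{-2K},$$

$$L=\left\lceil\frac{\sqrt{k\Lambda}}{10}\right\rceil,\qquad\theta=\left\lceil\frac{10L}{k}\right\rceil,\qquad r=L-2.$$

For large $n$ we have $\ln2\le k\le K$, and all estimates below are uniform over this range of $k$. In particular $L\to\infty$, $2L\le\ln n$, and $\lambda\le1/5$. Also

$$\theta\ge\sqrt{\Lambda/k}\ge\sqrt{\Lambda/K}=8K.$$

We verify the hypotheses of Lemma 4.3 for $H=H(L,\theta)$.

*Imbalance.* Since $10L/\theta\le k$, Lemma 5.1 gives $|V_1|\le(1-\eta)h/2$.

*Twins.* By Lemma 5.3, the fraction of nodes without an $r$-twin is at most

$$2Le^{-\theta/2}\le(\ln n)\,e^{-4K}\le\lambda$$

for large $n$.

*Size.* Both $L$ and $\theta$ tend to infinity, so $\theta L=(1+o(1))\Lambda/10$. By (6),

$$\ln h\le4\theta L\ln\ln n=(0.4+o(1))\ln n.$$

Moreover,

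$$\ln\left(\lambda^{-6r-6}\right)\le12KL=O\big(K^{3/2}\sqrt\Lambda\big)=O(\Lambda)=o(\ln n).$$

Hence (2) holds for large $n$.

Let the network be $\widetilde H(n,\lambda)$. By Lemma 3.2 it is connected and bipartite and has $n$ nodes. The number of rounds allowed in the theorem is

$$\frac1{25}\min\left\{\Lambda^{2/3},\sqrt{\Lambda\ln(1/\epsilon)}\right\}\le\frac{2}{25}\sqrt{k\Lambda}<\frac{\sqrt{k\Lambda}}{10}-2\le r$$

for large $n$. Finally, $\epsilon\le\eta$ and

$$\frac{8\lambda}{\eta}\le8e^{-K}=8\exp(-\Lambda^{1/3}/4)<1.$$

Parts (a) and (b) of Lemma 4.3 give the two claims. ∎

*Proof of Corollary 1.2.* For vertex cover, apply Theorem 1.1 with $\epsilon=0$. Given a maximal matching or a maximal fractional matching, each node can tell without further communication whether it is saturated. By (1), the saturated nodes form a 2-approximate cover, so the bound carries over.

Suppose an algorithm is always correct and takes at most $t$ rounds in expectation. Stopped after $\lceil2t\rceil$ rounds, it is still correct with probability at least $1/2$, by Markov's inequality. The bound therefore applies to $t$ as well. ∎
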